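\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf Sharp asymptotics for the maximal perimeter of isotropic log-concave probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\Gamma(\mu)$ be the supremum of the $\mu$-perimeters of convex bodies in $\R^n$, and let $\Gamma_n$ be the supremum of $\Gamma(\mu)$ over all isotropic log-concave probability measures $\mu$. Brazitikos, Giannopoulos, Hmadi and Tziotziou showed that $\Gamma_n\ls Cn^{3/2}$, and Eskenazis, Giannopoulos and Tziotziou improved this to $\Gamma_n\ls Cn$. We determine $\Gamma_n$ up to an exponentially small additive error: for all sufficiently large $n$,
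$$n<\Gamma_n\ls n+(3/4)^n.$$
In every dimension we obtain $\Gamma_n\ls n+\sqrt n+1$. For even isotropic log-concave measures in sufficiently high dimension we prove the exact bound $\Gamma(\mu)\ls n/\sqrt3$, with equality only for the uniform measure on a cube.
\end{abstract}

\section{Introduction}\label{section:1}

This paper is concerned with the largest perimeter that a convex body can have with respect to an isotropic log-concave probability measure on $\R^n$. We show that, as $n\to\infty$, it equals $n$ up to an exponentially small error.

The perimeter of a convex body $A\subset\R^n$ with respect to a probability measure $\mu$, and the maximal perimeter constant of $\mu$, are
$$\mu^+(\partial A)=\liminf_{s\to0^+}\frac{\mu\big((A+sB_2^n)\setminus A\big)}{s},\qquad
\Gamma(\mu)=\sup\{\mu^+(\partial A):A\text{ is a convex body in }\R^n\}.$$
Here $B_2^n$ is the closed Euclidean unit ball.

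\medskip

\noindent{\bf \S 1.1. Main results.}
We consider log-concave probability measures, that is, those with a density $e^{-V}$ where $V$ is convex. We normalize them to be isotropic, so that they have mean zero and identity covariance matrix. Set
$$\Gamma_n=\sup\{\Gamma(\mu):\mu\text{ is an isotropic log-concave probability measure on }\R^n\}.$$
Brazitikos, Giannopoulos, Hmadi and Tziotziou \cite{BGHT} proved that $\Gamma_n\ls Cn^{3/2}$. Eskenazis, Giannopoulos and Tziotziou \cite{EGT} then found the correct order of growth, $\Gamma_n\ls Cn$, with an unspecified absolute constant $C$. Our main theorem says that the leading constant is $1$ and that the remaining term tends to zero.

\begin{theorem}\label{th:main}
There is an absolute constant $n_0$ such that, for every $n\gr n_0$ and every isotropic log-concave probability measure $\mu$ on $\R^n$,
$$\Gamma(\mu)\ls n+(3/4)^n.$$
\end{theorem}

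The next theorem shows that some positive error term is necessary. It also gives an explicit upper bound with no restriction on the dimension.

\begin{theorem}\label{th:all}
For every $n\gr1$,
$$n+e^{-3n^{3/2}}\ls\Gamma_n\ls n+\sqrt n+1.$$
\end{theorem}

The lower bound comes from the product of one-sided exponential distributions. The two theorems together give
$$\lim_{n\to\infty}(\Gamma_n-n)=0.$$
For even measures in high dimension we can solve the extremal problem exactly.

\begin{theorem}\label{th:even}
There is an absolute constant $n_0$ such that, for every $n\gr n_0$ and every even isotropic log-concave probability measure $\mu$ on $\R^n$,
$$\Gamma(\mu)\ls\frac{n}{\sqrt3}.$$
Equality holds if and only if $\mu$ is the uniform measure on an orthogonal image of the cube $[-\sqrt3,\sqrt3]^n$.
\end{theorem}

The convex bodies in the definition of $\Gamma(\mu)$ are not assumed to be symmetric in Theorem~\ref{th:even}. The inequality fails for $n=1,2$, so some restriction on the dimension is needed (see Remark~\ref{rem:small}).

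\medskip

\noindent{\bf \S 1.2. Elements of the proof.}
Put $\rho=1$ for general measures and $\rho=\sqrt3$ for even ones. The role of $\rho$ is that the density of every one-dimensional marginal of $\mu$ is bounded below by an absolute constant on $(-\rho,\rho)$.

It suffices to consider bodies $A$ in the interior of the support of $\mu$. Write $\mu(A)=1-\epsilon$, and let $\sigma_A$ be the weighted surface area measure of $A$, whose total mass is $\mu^+(\partial A)$. The divergence theorem gives
$$\rho\,\mu^+(\partial A)=n-n\epsilon+\int_{S^{n-1}}(\rho-h_A)\,d\sigma_A-\int_A\langle x,\nabla V\rangle\,d\mu,$$
where $h_A$ is the support function of $A$. The last integral is nonnegative when $\mu$ is even, and in general it is controlled by the concentration of $V$ around its mean. The main point is to compare the first integral with the gain $n\epsilon$. We show that
\begin{equation}\label{eq:intro-key}
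\int_{S^{n-1}}(\rho-h_A)_+\,d\sigma_A\ls C\epsilon\ln n\qquad\text{whenever }\epsilon\ls c/\sqrt{\ln n}.
\end{equation}
Indeed, each direction $\xi$ with $h_A(\xi)\ls\rho-\delta$ produces a slab of measure at least $c\delta$ that misses $A$. Slabs in well separated directions are almost disjoint, so all such directions lie in $O(\epsilon/\delta)$ small spherical caps. By the Poincar\'e inequality, each of these caps carries only a bounded amount of perimeter.

When $\epsilon$ is larger, we enlarge $A$ until \eqref{eq:intro-key} applies. Weighted perimeter is not monotone under inclusion, but it is dominated by a monotone quantity built from the super-level sets of the density. Passing to this quantity costs $O(n^{2/3})$, while the gain is of order $n/\sqrt{\ln n}$.

\medskip

\noindent{\bf \S 1.3. Background and related work.}
For the standard Gaussian measure, $\Gamma(\mu)$ is of order $n^{1/4}$. The upper bound is due to Ball \cite{Ball} and the lower bound to Nazarov \cite{Nazarov}. Livshyts \cite{Livshyts} considered arbitrary isotropic log-concave measures and obtained $\Gamma_n\ls Cn^2$.

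Besides the bound $Cn^{3/2}$, the paper \cite{BGHT} contains explicit linear bounds in several cases: $4n$ if only symmetric bodies $A$ are allowed, $2n$ for product measures, and $\sqrt2\,n$ for unconditional measures. For large $n$, Theorems~\ref{th:main} and~\ref{th:even} improve all three. It is also shown there that $\Gamma_1=2$, and that among isotropic uniform measures on convex bodies the largest value of $\Gamma(\mu)$ is $n\sqrt{n/(n+2)}$, attained by the regular simplex.

The linear bound of \cite{EGT} rests on the inequality $\int|\nabla V|\,d\mu\ls Cn$ of Eldan and Klartag \cite[Lemma~11]{EK}. In \cite{EGT} this inequality is reproved and extended to the functional perimeter of the density.

We use two ideas from these works in \S 4.1. The first is to apply the monotonicity of surface area on each super-level set of the density, as in \cite{Livshyts,BGHT,EGT}. The second is to bound $|\nabla V|$ by means of convexity and a ball on which $V$ is controlled; compare \cite{EK,EGT}. Finding such a ball through one-dimensional marginals goes back to Klartag \cite[Lemma~5.4]{Klartag-CLT}. The main new ingredients are \eqref{eq:intro-key} and the enlargement argument. We also rely on the sharp concentration of information content \cite{FMW} and on Klartag's bound for the Poincar\'e constant \cite{Klartag-log}. The recent dimension-free bound for that constant (see \cite{BKL}) is not needed.

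\section{Notation and preliminaries}\label{section:2}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\vol_n$ for volume, and $\lambda$ for $(n-1)$-dimensional Hausdorff measure. The letters $c,C,c_0,C_0,\ldots$ stand for positive absolute constants, and the numbered ones keep their values. Since $\Gamma_1=2$ by \cite[\S 5.4]{BGHT}, Theorem~\ref{th:all} holds for $n=1$. We assume that $n\gr2$ unless stated otherwise.

\medskip

\noindent{\bf \S 2.1. Convex bodies.}
By a convex body we mean a compact convex set whose interior is not empty. The support function of a convex set $A$ is $h_A(\xi)=\sup_{x\in A}\langle x,\xi\rangle$. A convex body $A$ has a unique outer unit normal $\nu_A(x)$ at $\lambda$-almost every $x\in\partial A$, and at such points $\langle x,\nu_A(x)\rangle=h_A(\nu_A(x))$.

For a compact convex set $A$ we put $S(A)=\lambda(\partial A)$. If $A\subseteq K$ are nonempty compact convex sets, the nearest point map onto $A$ is $1$-Lipschitz and sends $\partial K$ onto $\partial A$. Hence
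\begin{equation}\label{eq:monotone}
S(A)\ls S(K).
\end{equation}

\medskip

\noindent{\bf \S 2.2. Log-concave probability measures.}
From now on $\mu$ is an isotropic log-concave probability measure on $\R^n$, and $X$ is a random vector with law $\mu$. We write the density as $f=e^{-V}$, where $V:\R^n\to(-\infty,+\infty]$ is convex and lower semicontinuous. The entropy of $\mu$ is
$$H=\E V(X).$$
Jensen's inequality gives $V(0)\ls H$. We shall use the following known facts; see \cite{BGVV} for general background.

\smallskip

(a) The marginals of $\mu$ are isotropic and log-concave. For $\xi\in S^{n-1}$, the density $g_\xi$ of $\langle X,\xi\rangle$ satisfies
\begin{equation}\label{eq:dim-1}
1/\sqrt{12}\ls\|g_\xi\|_\infty\ls1
\end{equation}
(see \cite[Proposition~2.1]{BC}). The density of every two-dimensional marginal is bounded by an absolute constant $C_0$ (see \cite[Theorem~5.14]{LV}).

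\smallskip

(b) If $W\gr0$ is a random variable with a log-concave density, then $\E W^2\ls2(\E W)^2$ (see \cite{KPB}). Equivalently,
\begin{equation}\label{eq:KPB}
\sqrt{\Var(W)}\ls\E W.
\end{equation}

\smallskip

(c) For every $n\gr1$,
\begin{equation}\label{eq:information}
\Var(V(X))\ls n\qquad\text{and}\qquad\E\,e^{(V(X)-H)/2}\ls2^ne^{-n/2}.
\end{equation}
The first inequality is due to Nguyen and to Wang, and the second to Fradelizi, Madiman and Wang; see \cite[Theorems~2.3 and~4.1]{FMW}.

\smallskip

(d) By Klartag's bound for the Poincar\'e constant \cite{Klartag-log}, there is an absolute constant $C_1\gr1$ such that every $L$-Lipschitz function $\varphi:\R^n\to\R$ satisfies
\begin{equation}\label{eq:poincare}
\Var(\varphi(X))\ls C_1L^2\ln n.
\end{equation}

\medskip

\noindent{\bf \S 2.3. Weighted surface area measures.}
Let $\Omega$ be the interior of $\{V<\infty\}$. Then $\mu(\Omega)=1$ and $V$ is locally Lipschitz on $\Omega$. We denote by $\K(\mu)$ the class of convex bodies contained in $\Omega$, and we fix an increasing sequence $M_j\in\K(\mu)$ whose interiors cover $\Omega$.

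If $A\in\K(\mu)$, then $f$ is continuous in a neighborhood of $A$, and so $\mu^+(\partial A)=\int_{\partial A}f\,d\lambda$. Let $\sigma_A$ be the image under $\nu_A$ of the measure $f\,d\lambda$ on $\partial A$. It is a measure on $S^{n-1}$ of total mass $\mu^+(\partial A)$. The divergence theorem for the vector field $f(x)x$, which is Lipschitz on $A$, gives
\begin{equation}\label{eq:divergence}
\int_{S^{n-1}}h_A\,d\sigma_A=n\mu(A)-\int_A\langle x,\nabla V(x)\rangle\,d\mu(x).
\end{equation}
The following lemma allows us to work only with the class $\K(\mu)$.

\begin{lemma}\label{lem:interior}
We have $\Gamma(\mu)=\sup\{\mu^+(\partial A):A\in\K(\mu)\}$.
\end{lemma}

\begin{proof}
Let $G$ be the supremum on the right, so that $G\ls\Gamma(\mu)$. For any convex body $K$ we have $\partial K\cap{\rm int}(M_j)\subseteq\partial(K\cap M_j)$, and $K\cap M_j\in\K(\mu)$ whenever the first of these sets is nonempty. Letting $j\to\infty$ we get $\int_{\partial K\cap\Omega}f\,d\lambda\ls G$. Now let $A$ be any convex body. By the coarea formula for the distance from $A$,
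$$\mu\big((A+sB_2^n)\setminus A\big)=\int_0^s\int_{\partial(A+tB_2^n)\cap\Omega}f\,d\lambda\,dt\ls Gs$$
for all $s>0$. Hence $\mu^+(\partial A)\ls G$.
\end{proof}

\section{Super-level sets and marginals of an isotropic log-concave density}\label{section:3}

We first identify a super-level set of $f$ that contains the whole unit ball. This is a functional counterpart of the inradius estimate for isotropic convex bodies in \cite{KLS}. The proof uses the standard lifting of $\mu$ to the epigraph of $V$; for the connection of this lifting with \eqref{eq:information}, see also \cite{KV}.

\begin{lemma}\label{lem:unit-ball}
Let $n\gr1$. Then $V(x)\ls H+\sqrt n+1$ for every $x\in B_2^n$.
\end{lemma}

\begin{proof}
Let $E$ be a standard exponential random variable independent of $X$, and put $T=V(X)+E$. The pair $(X,T)$ has the log-concave density $e^{-t}\mathbf{1}_{\{t\gr V(x)\}}$ on $\R^{n+1}$.

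Let $\ell(x)=\langle x,y\rangle+b$ be an affine function with $\ell\ls V$. The random variable $W=T-\ell(X)$ is nonnegative and log-concave, and $\E W=H+1-b$. Write $y=|y|\theta$ with $\theta\in S^{n-1}$. By isotropy,
$$|y|=\Cov\big(V(X),\langle X,\theta\rangle\big)-\Cov\big(W,\langle X,\theta\rangle\big).$$
The Cauchy--Schwarz inequality, \eqref{eq:information} and \eqref{eq:KPB} now give $|y|\ls\sqrt n+H+1-b$. Thus, for $|x|\ls1$,
$$\ell(x)\ls|y|+b\ls H+\sqrt n+1.$$
Since $V$ is the supremum of its affine minorants, the lemma follows.
\end{proof}

To treat Theorems~\ref{th:main} and~\ref{th:even} together, we adopt the following convention. \emph{Every statement involving $\rho$ is asserted with $\rho=1$ for all $\mu$, and with $\rho=\sqrt3$ for even $\mu$.}

The even case of the next lemma is known, with the optimal constant, from work of Melbourne, Tkocz and Wyczesany \cite[Theorem~2]{MTW}. We include a short proof of the form that we need.

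\begin{lemma}\label{lem:marginal}
Let $c_0=1/50$. Then $g_\xi(t)\gr c_0$ for all $\xi\in S^{n-1}$ and $|t|<\rho$.
\end{lemma}

\begin{proof}
Write $g=g_\xi$. A density of variance one has entropy at most $\frac12\ln(2\pi e)$. Therefore Lemma~\ref{lem:unit-ball} in dimension one gives $g\gr e^{-2}/\sqrt{2\pi e}>c_0$ on $(-1,1)$.

Assume now that $g$ is even. The function $r(s)=\sup\{t\gr0:g(t)\gr e^{-s}g(0)\}$ is nonnegative, nondecreasing and concave on $[0,\infty)$. By the layer-cake formula, the identity $\int t^2g(t)\,dt=\int g(t)\,dt$ becomes
\begin{equation}\label{eq:r-moments}
\int_0^\infty r(s)^3e^{-s}\,ds=3\int_0^\infty r(s)e^{-s}\,ds.
\end{equation}
Put $s_0=\sqrt6$ and $a=r(s_0)$, and choose $k\gr0$ such that $r(s)-a\ls k(s-s_0)$ for all $s\gr0$. By concavity, $r(s)\gr as/s_0$ for $s\ls s_0$ and $r(s)\ls as/s_0$ for $s\gr s_0$. In both ranges,
$$r(s)\big(r(s)^2-a^2\big)\ls r(s)\big(r(s)+a\big)\,k(s-s_0)\ls\frac{a^2k}{6}\,s(s^2-6).$$
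The right-hand side integrates to zero against $e^{-s}\,ds$. Comparing with \eqref{eq:r-moments}, we find that $a\gr\sqrt3$. Since $g(0)=\|g\|_\infty$, it follows from \eqref{eq:dim-1} that $g\gr e^{-\sqrt6}/\sqrt{12}>c_0$ on $(-\sqrt3,\sqrt3)$.
\end{proof}

\begin{corollary}\label{cor:inradius}
Let $0\ls\epsilon<c_0$. Every closed convex set $L$ with $\mu(L)\gr1-\epsilon$ contains $(\rho-\epsilon/c_0)B_2^n$.
\end{corollary}

\begin{proof}
Otherwise $h_L(\xi)<\rho-\epsilon/c_0$ for some $\xi\in S^{n-1}$. The slab $\{x:\max\{h_L(\xi),0\}<\langle x,\xi\rangle<\rho\}$ misses $L$ and has width greater than $\epsilon/c_0$. By Lemma~\ref{lem:marginal} its measure exceeds $\epsilon$, a contradiction.
\end{proof}

\section{Upper bounds for the perimeter}\label{section:4}

In this section we prove the upper bound in Theorem~\ref{th:all}, then the estimate \eqref{eq:intro-key}, and finally Theorem~\ref{th:main}.

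\medskip

\noindent{\bf \S 4.1. A bound in every dimension.}
For $K\in\K(\mu)$ define
$$\Pi(K)=\int_0^\infty S\big(K\cap\{f\gr t\}\big)\,dt.$$
If $A\subseteq K$ is a convex body, then $\partial A\cap\{f\gr t\}\subseteq\partial(A\cap\{f\gr t\})$. Hence, by \eqref{eq:monotone},
\begin{equation}\label{eq:domination}
\mu^+(\partial A)=\int_0^\infty\lambda\big(\partial A\cap\{f\gr t\}\big)\,dt\ls\Pi(K).
\end{equation}

\begin{lemma}\label{lem:Pi}
Let $r,a>0$ and assume that $V\ls H+a$ on $rB_2^n$. Then, for every $K\in\K(\mu)$,
$$r\,\Pi(K)\ls n\mu(K)+\int_{S^{n-1}}(r-h_K)\,d\sigma_K+\int_K(H+a-V)\,d\mu.$$
\end{lemma}

\begin{proof}
Since $f$ is continuous on $\Omega$,
$$\partial\big(K\cap\{f\gr t\}\big)\subseteq\big(\partial K\cap\{f\gr t\}\big)\cup\big({\rm int}(K)\cap\{f=t\}\big).$$
We integrate in $t$ and apply the coarea formula to $f$, which is Lipschitz on $K$. This gives
\begin{equation}\label{eq:Pi-gradient}
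\Pi(K)\ls\sigma_K(S^{n-1})+\int_K|\nabla V|\,d\mu.
\end{equation}
If $V$ is differentiable at $x\in K$, then for all $z\in rB_2^n$,
$$V(x)+\langle z-x,\nabla V(x)\rangle\ls V(z)\ls H+a.$$
Maximizing over $z$, we obtain $r|\nabla V(x)|\ls\langle x,\nabla V(x)\rangle+H+a-V(x)$. By \eqref{eq:divergence},
$$r\int_K|\nabla V|\,d\mu\ls n\mu(K)-\int_{S^{n-1}}h_K\,d\sigma_K+\int_K(H+a-V)\,d\mu.$$
Together with \eqref{eq:Pi-gradient}, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:explicit}
We have $\Gamma(\mu)\ls n+\sqrt n+1$. In particular, $\Gamma(\mu)\ls3n$.
\end{proposition}

\begin{proof}
Fix $0<r<1$. By Lemma~\ref{lem:unit-ball}, the ball $rB_2^n$ is a compact subset of $\Omega$, and Lemma~\ref{lem:Pi} applies with $a=\sqrt n+1$. For large $j$ we have $h_{M_j}\gr r$ on $S^{n-1}$, and so
$$r\,\Pi(M_j)\ls n+\sqrt n+1+\int_{M_j}(H-V)\,d\mu.$$
The last integral tends to zero as $j\to\infty$, and $\Pi(M_j)$ is nondecreasing in $j$. Letting $j\to\infty$ and then $r\to1$, we get
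\begin{equation}\label{eq:Pi-bound}
\sup_j\Pi(M_j)\ls n+\sqrt n+1.
\end{equation}
Every $A\in\K(\mu)$ lies in some $M_j$, so the result follows from \eqref{eq:domination} and Lemma~\ref{lem:interior}.
\end{proof}

\begin{remark}\rm
For $0<t<\|f\|_\infty$, the sets $M_j\cap\{f\gr t\}$ increase and converge to the convex body $\{f\gr t\}$ in the Hausdorff metric. Thus \eqref{eq:Pi-bound} also bounds the functional perimeter of $f$:
$$\int_0^\infty S(\{f\gr t\})\,dt\ls n+\sqrt n+1.$$
This sharpens the bound $Cn$ of \cite[Theorem~1.4]{EGT}. It is optimal up to the additive constant $1$, because the integral equals $n+\sqrt n$ for the measure considered in \S 5.2.
\end{remark}

\medskip

\noindent{\bf \S 4.2. Supporting hyperplanes close to the origin.}
For $\theta\in S^{n-1}$ and $0<\alpha<1$ consider the spherical cap
$$D(\theta,\alpha)=\big\{\xi\in S^{n-1}:\langle\xi,\theta\rangle\gr\sqrt{1-\alpha^2}\big\}.$$
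For a convex body $A$ and $\delta>0$ put
$$N_\delta(A)=\{\xi\in S^{n-1}:h_A(\xi)\ls\rho-\delta\}.$$
We first show that this set of directions is small when $A$ has almost full measure.

\begin{lemma}\label{lem:cover}
Let $c_1=\min\{c_0/2,\,c_0^2/(5C_0)\}$ and $0<\alpha<1$. Let $A$ be a convex body with $\mu(A)=1-\epsilon$, where $0<\epsilon\ls c_1\alpha$. Then, for every $0<\delta\ls\epsilon/c_0$, the set $N_\delta(A)$ is covered by at most $4\epsilon/(c_0\delta)$ caps of the form $D(\theta,\alpha)$.
\end{lemma}

\begin{proof}
Note that $\delta<1$. For $\xi\in N_\delta(A)$ the slab
$$Z_\xi=\{x:\rho-\delta<\langle x,\xi\rangle<\rho\}$$
is disjoint from $A$, and $\mu(Z_\xi)\gr c_0\delta$ by Lemma~\ref{lem:marginal}. Call $\xi,\xi'\in N_\delta(A)$ separated if $\sqrt{1-\langle\xi,\xi'\rangle^2}\gr\alpha$. In that case the projection of $Z_\xi\cap Z_{\xi'}$ onto the plane spanned by $\xi$ and $\xi'$ is a parallelogram of area at most $\delta^2/\alpha$. The marginal density on this plane is at most $C_0$, so
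$$\mu(Z_\xi\cap Z_{\xi'})\ls C_0\delta^2/\alpha.$$

Let $k=\lceil2\epsilon/(c_0\delta)\rceil$. Since $\epsilon/(c_0\delta)\gr1$, we have $k\ls3\epsilon/(c_0\delta)$. If $N_\delta(A)$ contained $k$ pairwise separated points $\xi_1,\ldots,\xi_k$, Bonferroni's inequality would give
$$\epsilon\gr\mu\Big(\bigcup_{i=1}^kZ_{\xi_i}\Big)\gr kc_0\delta-\frac{k^2}{2}\cdot\frac{C_0\delta^2}{\alpha}\gr2\epsilon-\frac{9C_0}{2c_0^2}\cdot\frac{\epsilon^2}{\alpha}\gr\frac{11}{10}\,\epsilon,$$
which is impossible. Hence a maximal family $\{\xi_i\}$ of pairwise separated points of $N_\delta(A)$ has at most $k-1\ls2\epsilon/(c_0\delta)$ elements. By maximality, the caps $D(\pm\xi_i,\alpha)$ cover $N_\delta(A)$.
\end{proof}

By \eqref{eq:dim-1}, a flat facet contributes at most $1$ to the perimeter. The next lemma gives a similar bound for the part of the boundary whose normals lie in a small cap. Set
$$\alpha_n=\frac{1}{48\sqrt{C_1\ln n}},$$
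and note that $\alpha_n\ls1/2$.

\begin{lemma}\label{lem:cap}
Let $A\in\K(\mu)$ with $\mu(A)\gr3/4$. Then $\sigma_A(D(\theta,\alpha_n))\ls34$ for every $\theta\in S^{n-1}$.
\end{lemma}

\begin{proof}
Put $D=D(\theta,\alpha_n)$, and write the points of $\R^n$ as $y+t\theta$ with $y\in\theta^\perp$ and $t\in\R$. Define
$$\beta(y)=\min_{\xi\in D}\frac{h_A(\xi)-\langle y,\xi\rangle}{\langle\theta,\xi\rangle},\qquad u(y+t\theta)=\beta(y)-t.$$
The function $\beta$ is a minimum of affine functions on $\theta^\perp$ whose Lipschitz constants are at most $\alpha_n/\sqrt{1-\alpha_n^2}\ls2\alpha_n$. So $\beta$ is concave and $2\alpha_n$-Lipschitz. The function $u$ is concave and nonnegative on $A$, and it vanishes on
$$\Sigma=\{x\in\partial A:\nu_A(x)\text{ is defined and belongs to }D\}.$$

Let $F(w)=\mu(\{u\gr w\})$. Since $u$ is concave and $\mu$ is log-concave, $F$ is log-concave. Also $F(0)\gr\mu(A)\gr3/4$. Let $Y$ be the orthogonal projection of $X$ onto $\theta^\perp$, let $m=\E\beta(Y)$, and put $\kappa=1/12$. By \eqref{eq:poincare},
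$$\Var(\beta(Y))\ls4\alpha_n^2C_1\ln n=\kappa^2/4.$$
Thus the event $|\beta(Y)-m|>\kappa$ has probability at most $1/4$. Outside this event, the condition $0\ls u(X)<\kappa$ forces $\langle X,\theta\rangle\in[m-2\kappa,m+\kappa]$, which has probability at most $3\kappa=1/4$ by \eqref{eq:dim-1}. Therefore $F(0)-F(\kappa)\ls1/2$, and so $F(\kappa)\gr1/4$.

For $0<w\ls\kappa$, log-concavity gives $F(w)\gr F(0)\,(F(\kappa)/F(0))^{w/\kappa}\gr F(0)\,4^{-12w}$. It follows that
$$\int_{\theta^\perp}\frac1w\int_0^wf\big(y+(\beta(y)-s)\theta\big)\,ds\,dy=\frac{F(0)-F(w)}{w}\ls12\ln4<17.$$
The set $\Sigma$ lies on the graph of $\beta$, so it projects injectively onto a set $\Sigma'\subseteq\theta^\perp$. Moreover, $f$ is continuous at every point of $\Sigma$. Letting $w\to0^+$ and using Fatou's lemma and the area formula, we conclude that
$$17\gr\int_{\Sigma'}f\big(y+\beta(y)\theta\big)\,dy=\int_\Sigma\langle\nu_A,\theta\rangle f\,d\lambda\gr\frac12\,\sigma_A(D),$$
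as claimed.
\end{proof}

We can now prove \eqref{eq:intro-key}. Put
$$\tau_n=c_1\alpha_n.$$
This number is an absolute constant multiple of $1/\sqrt{\ln n}$, and $\tau_n<c_0$.

\begin{proposition}\label{prop:key}
There is an absolute constant $C_2$ with the following property. If $A\in\K(\mu)$ and $\epsilon=1-\mu(A)\ls\tau_n$, then
$$\int_{S^{n-1}}(\rho-h_A)_+\,d\sigma_A\ls C_2\,\epsilon\ln n.$$
\end{proposition}

\begin{proof}
We have $\epsilon>0$, since $A$ is a compact subset of the open set $\Omega$. Let $\delta_0=\epsilon/c_0$. By Corollary~\ref{cor:inradius}, $N_\delta(A)$ is empty for $\delta>\delta_0$. For $0<\delta\ls\delta_0$, Proposition~\ref{prop:explicit} and Lemmas~\ref{lem:cover} and~\ref{lem:cap} give
$$\sigma_A(N_\delta(A))\ls\min\{3n,\,136\,\delta_0/\delta\}.$$
We use the first bound for $\delta\ls\delta_0/n$ and the second for larger $\delta$. This yields
$$\int_{S^{n-1}}(\rho-h_A)_+\,d\sigma_A=\int_0^{\delta_0}\sigma_A(N_\delta(A))\,d\delta\ls(3+136\ln n)\,\delta_0,$$
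and the proposition follows.
\end{proof}

\medskip

\noindent{\bf \S 4.3. The sharp estimate.}
We treat separately the bodies of almost full measure and the remaining ones.

\begin{proposition}\label{prop:large}
If $A\in\K(\mu)$ and $\epsilon=1-\mu(A)\ls\tau_n$, then
$$\rho\,\mu^+(\partial A)\ls n-(n-C_2\ln n)\,\epsilon-\int_A\big(V-V(0)\big)\,d\mu.$$
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:key} and \eqref{eq:divergence},
$$\rho\,\mu^+(\partial A)\ls\int_{S^{n-1}}h_A\,d\sigma_A+C_2\epsilon\ln n=n(1-\epsilon)+C_2\epsilon\ln n-\int_A\langle x,\nabla V(x)\rangle\,d\mu(x).$$
By convexity, $\langle x,\nabla V(x)\rangle\gr V(x)-V(0)$ wherever $V$ is differentiable.
\end{proof}

\begin{proposition}\label{prop:small}
There is an absolute constant $n_1$ such that, if $n\gr n_1$, $A\in\K(\mu)$ and $1-\mu(A)\gr\tau_n$, then
$$\rho\,\mu^+(\partial A)\ls n-\tfrac12\,n\tau_n.$$
\end{proposition}

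\begin{proof}
Choose $j$ so that $A\subseteq M_j$ and $\mu(M_j)>1-\tau_n$. The bodies $(1-s)A+sM_j$, $0\ls s\ls1$, lie between $A$ and $M_j$, and their measure depends continuously on $s$. Hence there is $K\in\K(\mu)$ with
$$A\subseteq K\qquad\text{and}\qquad\mu(K)=1-\tau_n.$$

By \eqref{eq:information} and Chebyshev's inequality, the closed convex set $\{V\ls H+n^{2/3}\}$ has measure at least $1-n^{-1/3}$. If $n>50^3$, Corollary~\ref{cor:inradius} shows that it contains $rB_2^n$, where $r=\rho-50n^{-1/3}>0$. We apply \eqref{eq:domination}, then Lemma~\ref{lem:Pi} with $a=n^{2/3}$, and then Proposition~\ref{prop:key} for $K$:
\begin{align*}
r\,\mu^+(\partial A)&\ls n(1-\tau_n)+\int_{S^{n-1}}(\rho-h_K)_+\,d\sigma_K+n^{2/3}+\E|V(X)-H|\\
&\ls n-n\tau_n+C_2\ln n+n^{2/3}+\sqrt n.
\end{align*}
By Proposition~\ref{prop:explicit}, we also have $(\rho-r)\mu^+(\partial A)\ls150\,n^{2/3}$. Adding the two estimates gives
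$$\rho\,\mu^+(\partial A)\ls n-n\tau_n+C_2\ln n+152\,n^{2/3}.$$
Since $n\tau_n$ is of order $n/\sqrt{\ln n}$, the sum of the last two terms is at most $n\tau_n/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\rho=1$ and $n\gr n_1$. By Lemma~\ref{lem:interior}, it suffices to bound $\mu^+(\partial A)$ for $A\in\K(\mu)$. Let $\epsilon=1-\mu(A)$. If $\epsilon\gr\tau_n$, then $\mu^+(\partial A)<n$ by Proposition~\ref{prop:small}.

Suppose that $\epsilon<\tau_n$. Since $V(0)\ls H=\int V\,d\mu$,
$$-\int_A\big(V-V(0)\big)\,d\mu\ls\int_A(H-V)\,d\mu=\int_{\R^n\setminus A}(V-H)\,d\mu.$$
So Proposition~\ref{prop:large} gives
$$\mu^+(\partial A)-n\ls\int_{\R^n\setminus A}\big(V-H-n+C_2\ln n\big)\,d\mu.$$
We now use the inequality $t\ls e^{t/2}$, valid for all real $t$, together with \eqref{eq:information}:
$$\mu^+(\partial A)-n\ls n^{C_2/2}e^{-n/2}\,\E\,e^{(V(X)-H)/2}\ls n^{C_2/2}\,(2/e)^n.$$
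Since $2/e<3/4$, the right-hand side is at most $(3/4)^n$ once $n$ exceeds an absolute constant.
\end{proof}

\section{Even measures and sharpness of the bounds}\label{section:5}

It remains to prove Theorem~\ref{th:even} and the lower bound in Theorem~\ref{th:all}.

\medskip

\noindent{\bf \S 5.1. Even measures.}
If $\mu$ is the uniform measure on a convex body $K$, then
\begin{equation}\label{eq:uniform}
\Gamma(\mu)=S(K)/\vol_n(K),
\end{equation}
as observed in \cite[\S 5.1]{BGHT}. This follows from Lemma~\ref{lem:interior} and \eqref{eq:monotone}, by considering the bodies $sK$ with $s\to1^-$. In particular, the uniform measure on $[-\sqrt3,\sqrt3]^n$, which is isotropic, has $\Gamma(\mu)=n/\sqrt3$.

\begin{proof}[Proof of Theorem~\ref{th:even}]
Take $\rho=\sqrt3$, and let $n\gr n_1$ be so large that $C_2\ln n\ls n/2$. Since $V$ is even and convex, $V\gr V(0)$. Propositions~\ref{prop:large} and~\ref{prop:small} therefore give
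\begin{equation}\label{eq:even-stable}
\sqrt3\,\mu^+(\partial A)\ls n-\frac n2\min\{1-\mu(A),\tau_n\}\qquad\text{for all }A\in\K(\mu).
\end{equation}
By Lemma~\ref{lem:interior}, $\Gamma(\mu)\ls n/\sqrt3$. We have already seen that equality holds for the cube, and hence for its orthogonal images.

Conversely, assume that $\Gamma(\mu)=n/\sqrt3$, and choose $A_j\in\K(\mu)$ with $\mu^+(\partial A_j)\to n/\sqrt3$. By \eqref{eq:even-stable}, $\mu(A_j)\to1$. Proposition~\ref{prop:large} then shows that $\int_{A_j}(V-V(0))\,d\mu\to0$. Thus $\int(V-V(0))\,d\mu=0$, and $V$ is constant on $\Omega$. So $\mu$ is the uniform measure on a convex body $K=-K$.

By Corollary~\ref{cor:inradius}, $h_K\gr\sqrt3$ on $S^{n-1}$. On the other hand, \eqref{eq:uniform} gives
$$\int_{\partial K}h_K(\nu_K(x))\,d\lambda(x)=n\,\vol_n(K)=\sqrt3\,S(K).$$
Hence $\nu_K(x)$ belongs to $N=\{\xi\in S^{n-1}:h_K(\xi)=\sqrt3\}$ for almost every $x\in\partial K$. The surface area measure of a convex body is not concentrated on a great subsphere, so $N$ spans $\R^n$.

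Fix $\xi\in N$. The density $g_\xi$ is supported on $[-\sqrt3,\sqrt3]$ and has variance one. Therefore
$$\int_{-\sqrt3}^{\sqrt3}(t^2-1)\big(g_\xi(t)-g_\xi(1)\big)\,dt=0.$$
The integrand is nonpositive, because $g_\xi$ is even and nonincreasing on $[0,\infty)$. So $g_\xi$ is constant on $(-\sqrt3,\sqrt3)$. In other words, the sections $K_t=\{y\in\xi^\perp:y+t\xi\in K\}$, $|t|<\sqrt3$, all have the same volume. By the equality case of the Brunn--Minkowski inequality they are translates of $K_0$, and the convexity of $K$ forces $K_t=K_0+tv$ for some $v\in\xi^\perp$. Since $K_0$ is symmetric, the projection $Y$ of $X$ onto $\xi^\perp$ satisfies $\E(\langle X,\xi\rangle Y)=v$. By isotropy $v=0$, and hence
\begin{equation}\label{eq:cylinder}
K=(K\cap\xi^\perp)+[-\sqrt3\,\xi,\sqrt3\,\xi]\qquad\text{for every }\xi\in N.
\end{equation}

Let $\xi,\xi'\in N$, and write $\xi'=a\xi+b\zeta$, where $\zeta$ is a unit vector orthogonal to $\xi$, $b\gr0$ and $a^2+b^2=1$. By \eqref{eq:cylinder},
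$$\sqrt3=h_K(\xi')=\sqrt3\,|a|+b\,h_K(\zeta)\gr\sqrt3\,(|a|+b).$$
Thus $ab=0$, so any two elements of $N$ are parallel or orthogonal. It follows that $N$ contains an orthonormal basis. In the corresponding coordinates, $K\subseteq[-\sqrt3,\sqrt3]^n$. By \eqref{eq:cylinder}, any coordinate of a point of $K$ can be replaced by any number in $[-\sqrt3,\sqrt3]$ without leaving $K$. Therefore $K$ is the whole cube.
\end{proof}

\begin{remark}\label{rem:small}\rm
Let $\mu$ be the product of $n$ two-sided exponential distributions of variance one. Each factor has density $1/\sqrt2$ at the origin, so large thin boxes around a coordinate hyperplane show that $\Gamma(\mu)\gr\sqrt2$. This exceeds $n/\sqrt3$ when $n=1$ or $n=2$.
\end{remark}

\medskip

\noindent{\bf \S 5.2. The product of one-sided exponentials.}
Together with Proposition~\ref{prop:explicit}, the following example completes the proof of Theorem~\ref{th:all}.

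\begin{proposition}\label{prop:lower}
Let $n\gr2$, and let $\mu$ be the law of $(E_1-1,\ldots,E_n-1)$, where the $E_i$ are independent standard exponential random variables. Then $\mu$ is isotropic and log-concave, and $\Gamma(\mu)\gr n+e^{-3n^{3/2}}$.
\end{proposition}

\begin{proof}
The first assertion is clear. Since $\Gamma$ is invariant under translations, we may work with the density $e^{-(x_1+\cdots+x_n)}$ on $[0,\infty)^n$. Put $t=3n^{3/2}$ and $p_k=e^{-t}t^k/k!$, and consider the simplex
$$\Delta=\{x\in[0,\infty)^n:x_1+\cdots+x_n\ls t\}.$$
The integral of the density over each of the $n$ coordinate facets of $\Delta$ equals
$$\mathbb{P}(E_1+\cdots+E_{n-1}\ls t)=1-\sum_{k=0}^{n-2}p_k.$$
The remaining facet has area $\sqrt n\,t^{n-1}/(n-1)!$, so it contributes $\sqrt n\,p_{n-1}$. Translating $\Delta$ by $(s,\ldots,s)$ with $s>0$ moves it into the open orthant and multiplies all these integrals by $e^{-ns}$. Letting $s\to0^+$, we obtain
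$$\Gamma(\mu)\gr n-n\sum_{k=0}^{n-2}p_k+\sqrt n\,p_{n-1}.$$
For $1\ls k\ls n-1$ we have $p_{k-1}/p_k=k/t\ls1/(3\sqrt n)$. Summing a geometric series gives $\sum_{k=0}^{n-2}p_k\ls p_{n-1}/(2\sqrt n)$. Also $p_{n-1}\gr p_1=te^{-t}$. Hence
$$\Gamma(\mu)-n\gr\frac{\sqrt n}{2}\,p_{n-1}\gr e^{-t},$$
as claimed.
\end{proof}

\begin{remark}\rm
For large $n$, our results place $\Gamma_n-n$ between $e^{-3n^{3/2}}$ and $(3/4)^n$. We do not know its exact rate of decay. We have also not tried to optimize the threshold $n_0$ in Theorems~\ref{th:main} and~\ref{th:even}, and the value given by the proof is large.
\end{remark}

\footnotesize
\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball, \emph{The reverse isoperimetric problem for Gaussian measure}, Discrete Comput. Geom. \textbf{10} (1993), 411--420.

\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, arXiv:2610.05474.

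\bibitem{BC} S.~G.~Bobkov and G.~P.~Chistyakov, \emph{On concentration functions of random variables}, J. Theoret. Probab. \textbf{28} (2015), 976--988.

\bibitem{BGHT} S.~Brazitikos, A.~Giannopoulos, A.~Hmadi and N.~Tziotziou, \emph{On the maximal perimeter of isotropic log-concave probability measures}, arXiv:2602.03831.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou, \emph{Geometry of isotropic convex bodies}, Math. Surveys Monogr. \textbf{196}, Amer. Math. Soc., 2014.

\bibitem{EK} R.~Eldan and B.~Klartag, \emph{Pointwise estimates for marginals of convex bodies}, J. Funct. Anal. \textbf{254} (2008), 2275--2293.

\bibitem{EGT} A.~Eskenazis, A.~Giannopoulos and N.~Tziotziou, \emph{Functional perimeter and the dimensional Brunn--Minkowski inequality for log-concave measures}, arXiv:2605.02747.

\bibitem{FMW} M.~Fradelizi, M.~Madiman and L.~Wang, \emph{Optimal concentration of information content for log-concave densities}, in: High Dimensional Probability VII, Progr. Probab. \textbf{71}, Birkh\"auser, 2016, 45--60; arXiv:1508.04093.

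\bibitem{KLS} R.~Kannan, L.~Lov\'asz and M.~Simonovits, \emph{Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput. Geom. \textbf{13} (1995), 541--559.

\bibitem{KPB} S.~Karlin, F.~Proschan and R.~E.~Barlow, \emph{Moment inequalities of P\'olya frequency functions}, Pacific J. Math. \textbf{11} (1961), 1023--1033.

\bibitem{Klartag-CLT} B.~Klartag, \emph{A central limit theorem for convex sets}, Invent. Math. \textbf{168} (2007), 91--131.

\bibitem{Klartag-log} B.~Klartag, \emph{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inven. Anal. (2023), Paper No.~4; arXiv:2303.14938.

\bibitem{KV} Y.~Kook and S.~S.~Vempala, \emph{A unified complexity bound for logconcave sampling}, arXiv:2606.12694.

\bibitem{Livshyts} G.~V.~Livshyts, \emph{Some remarks about the maximal perimeter of convex sets with respect to probability measures}, Commun. Contemp. Math. \textbf{23} (2021); arXiv:1904.06814.

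\bibitem{LV} L.~Lov\'asz and S.~Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms \textbf{30} (2007), 307--358.

\bibitem{MTW} J.~Melbourne, T.~Tkocz and K.~Wyczesany, \emph{A R\'enyi entropy interpretation of anti-concentration and noncentral sections of convex bodies}, arXiv:2406.04200.

\bibitem{Nazarov} F.~Nazarov, \emph{On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure}, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. \textbf{1807}, Springer, 2003, 169--187.

\end{thebibliography}

\bigskip

\noindent{\bf Keywords:} Maximal perimeter; Isotropic log-concave measures; Reverse isoperimetric inequalities; Sharp constants.

\smallskip

\noindent{\bf 2020 MSC:} Primary 52A40; Secondary 52A38, 52A23, 60E15.

\end{document}
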